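# The Exact Exponent for Determinizing Unambiguous Node Selecting Tree Transducers with Extra Annotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node selecting tree transducers (NSTTs) are learned in deterministic form, which may be exponentially larger than an unambiguous description of the same query. We determine how much of this cost disappears when examples carry a few extra annotations, chosen to suit the query. Fix a signature with $\sigma_0$ constants and $\sigma_2$ binary symbols. Allow $a_0$ extra labels on leaves and $a_2$ on inner nodes, where $a_0a_2\ge 2$. For queries of unambiguous NSTTs with $n$ states, the worst-case number of deterministic states is then
$$n^{1+E+o(1)},\qquad\text{where } E=\max\Big(1,\ \frac{\log (4\sigma_0\sigma_2)}{\log (a_0a_2)}\Big).$$
One extra bit per leaf thus makes the cost polynomial, and no choice of extra annotations achieves a smaller exponent. For run-based queries of arbitrary tree automata, one extra bit lowers the cost from doubly to singly exponential.

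**Keywords:** tree automata, state complexity, grammatical inference, Web information extraction.

## 1 Introduction

A query for Web information extraction (IE) can be taught by marking the wanted nodes in some documents. Carme, Lemay and Niehren [3] represent such queries by NSTTs, which are tree automata that check a proposed marking. Their algorithm tRPNI infers total deterministic NSTTs from polynomially many completely annotated examples.

The polynomial refers to the size of the deterministic NSTT, and this size can be large for simple queries. Suppose that we want the $d$-th last row of a table, provided that it contains a link. An unambiguous NSTT guesses the row and has $O(d)$ states. A deterministic one must remember which of the last $d$ rows contained links, and needs $2^d$ states. Now let the user fill a second slot, which marks the $d$-th last row whatever it contains. Both slots together can be checked deterministically with $O(d)$ states. We call such extra annotations *hints*. They also occur in the iterated single-slot extraction of [3], where tables are located in order to find the data inside them.

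This paper determines how far hints can reduce the size of the automaton to be learned. Writing the whole run into the document always restores determinism, but takes $\log n$ slots for $n$ states. We keep the number of slots fixed. For unranked trees with $\sigma$ tags, encoded as in [3], and unambiguous NSTTs with $n$ states, the answer is as follows.

| Extra slots $k$ (with $\sigma,k$ fixed) | Deterministic states, worst case |
|---|---|
| $k=0$ | $2^{\Theta(n)}$ |
| $1\le k\le 2+\log\sigma$ | $n^{1+(2+\log\sigma)/k+o(1)}$ |
| $k\ge 2+\log\sigma$ | $n^{2+o(1)}$ |

The first row is the classical cost of determinization. The other two are our main result. Their lower bounds hold for every way of assigning hints, even if a document may have many correct hintings. Their upper bounds use exactly one hinting per document, as tRPNI requires. These optimal hints are derived from the target automaton, and we do not claim that a user would find them unaided.

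**Related Work.** The closest work is that of Crespi Reghizzi and San Pietro [4]. They show that the language of an $n$-state word automaton is a projection of a strictly locally testable language of width $O(\log n/\log a)$, over an alphabet that is $a$ times larger. For words over a fixed alphabet this already gives deterministic automata of polynomial size. The idea of spelling out a state over logarithmically many positions is theirs. Their lower bound concerns the alphabet size of locally testable languages. They also have a version for trees [5], but a window of logarithmic depth can contain polynomially many nodes, so locality alone gives no polynomial automaton there. We know of no earlier determination of the exponent, even for words.

Our construction splits states into weighted numbers of copies, an idea from the coding method of Adler, Coppersmith and Hassner [1]. Lemma 2 is the optimality condition familiar from graph entropy [6]. Goldstine, Kintala and Wotschke [8] measure the nondeterminism of whole computations, whereas hints bound it at each step. The sequel [2] of [3] studies the opposite direction to ours, that of asking for fewer annotations.

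## 2 Node Queries and Tree Automata

We follow the notation of [3]. The signature $\Sigma$ has $\sigma_0\ge1$ constants and $\sigma_2\ge 1$ binary symbols. The size $|t|$ of a tree is its number of nodes. A *query* $q$ maps every tree $t$ over $\Sigma$ to a set $q(t)$ of its nodes, which we also view as a Boolean tree of the shape of $t$. Trees of equal shape are paired node by node, written $t\times\beta$. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

Tree automata work bottom-up. A tree *reaches* a state $p$ if some run labels its root by $p$. An automaton is *deterministic* if each left-hand side occurs in at most one rule, and *unambiguous* if each tree has at most one successful run.

An *NSTT* is a tree automaton $A$ over $\Gamma=\Sigma\times\mathsf{Bool}$ that is *functional*: for every $t$ it accepts $t\times\beta$ for at most one $\beta$. Its query maps $t$ to this $\beta$, or to the empty set if there is none. It is *total* if $\beta$ always exists.

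## 3 Transducers with Hints

Fix integers $a_0,a_2\geq 1$. A *hinting* $\eta$ of a tree labels its leaves by elements of $[a_0]$ and its inner nodes by elements of $[a_2]$.

**Definition 1.** *A* hinted automaton *is a deterministic tree automaton $B$ that reads trees $t\times\beta\times\eta$. It* computes *the query $q$ if*

1. *every accepted tree $t\times\beta\times\eta$ satisfies $\beta=q(t)$, and*
2. *whenever $q(t)\neq\emptyset$, some tree $t\times q(t)\times\eta$ is accepted.*

*It is a* hinted NSTT *if for every $t$ it accepts at most one pair $(\beta,\eta)$, and a* total *one if it accepts exactly one.*

Upper bounds will produce hinted NSTTs, and lower bounds will hold for all hinted automata. We put
$$a=a_0a_2,\qquad g=4\sigma_0\sigma_2,\qquad E=\max(1,\log g/\log a)\quad\text{for } a\ge2 .$$
Up to polynomial factors there are $g^c$ trees with $c$ leaves, and each has $a^c$ hintings. The case $a=1$ is that of ordinary deterministic NSTTs. Constants in asymptotic notation may depend on $\Sigma$, $a_0$ and $a_2$.

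## 4 Spreading Runs over Hints

In this section $a\ge2$, and $A$ is an unambiguous NSTT with a set $Q$ of at most $n$ states, $n\geq 2$. We may assume that $L(A)\ne\emptyset$ and that every state occurs in a successful run. For a tree $t$ over $\Sigma$, let $R(t)$ be the set of states reached by $t\times\beta$ for some $\beta$.

**Lemma 1.** *For all $t$ and $p$, there is at most one pair $(\beta,r)$ such that $r$ is a run of $A$ on $t\times\beta$ with root $p$.*

*Proof.* Take a successful run in which $p$ occurs, and substitute two such pairs at that occurrence. By functionality their annotations agree. By unambiguity their runs then agree. ∎

### 4.1 The Hinted Automaton

Our automaton stores the top part of the tree read so far, together with the hints that it has not yet used. When these hints suffice to name the current state of $A$, it replaces the stored part by that state. Some hint information is left over and carried upwards.

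A *pattern* is a tree over $\Gamma\cup Q$, where states are additional constants called *holes*. Runs of $A$ on patterns label a hole $p$ by $p$. Let $R(C)$ be the set of states that the pattern $C$ reaches.

Fix integers $\kappa(p)\ge2$ for $p\in Q$. A pattern $C$ with $i$ ordinary leaves and holes $p_1,\dots,p_j$ has $i+j-1$ inner nodes. Its *capacity* and *demand* are
$$\mathsf{cap}(C)=a_0^{\,i}\,a_2^{\,i+j-1}\,\kappa(p_1)\cdots\kappa(p_j),\qquad \mathsf{dem}(C)=\sum_{p\in R(C)}\kappa(p).$$
We call $C$ *small* if $\mathsf{cap}(C)\le\mathsf{dem}(C)$. A single hole is small. There are finitely many small patterns, since demands are bounded and
$$a_2\,\mathsf{cap}(C)\ \ge\ a^i\,\kappa(p_1)\cdots\kappa(p_j)\ \ge\ 2^{i+j}.\tag{1}$$

The states of the hinted automaton $B$ are the pairs $(C,m)$ with $C$ small and $m\in[\mathsf{cap}(C)]$. At a node with label $\gamma\in\Gamma$ and hint $y$, it first forms a pair $(C,m)$ as follows.

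- At a leaf, $C=\gamma$ and $m=y$.
- At an inner node whose children have states $(C_1,m_1)$ and $(C_2,m_2)$, it takes $C=\gamma(C_1,C_2)$. The number $m$ is the image of $(y,m_1,m_2)$ under a fixed bijection $[a_2]\times[\mathsf{cap}(C_1)]\times[\mathsf{cap}(C_2)]\to[\mathsf{cap}(C)]$.

If $C$ is small, the new state is $(C,m)$. Otherwise $\mathsf{cap}(C)>\mathsf{dem}(C)$, so we can fix distinct *codes* in $[\mathsf{cap}(C)]$ for all pairs $(p,m')$ with $p\in R(C)$ and $m'\in[\kappa(p)]$. If $m$ is the code of $(p,m')$, the new state is $(p,m')$. If $m$ is not a code, there is no rule.

The final states are the pairs $(C,1)$ such that $R(C)$ contains a final state of $A$.

**Proposition 1.** *Let $s$ be a tree over $\Gamma$. Then $B$ accepts $s\times\eta$ for exactly one $\eta$ if $s\in L(A)$, and for no $\eta$ otherwise.*

*Proof.* Let $H(s,p)$ be the set of hintings $\eta$ such that $s\times\eta$ reaches a state $(C,m)$ with $p\in R(C)$. We prove two claims by induction on $s$.

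(i) If $H(s,p)\neq\emptyset$, then $s$ reaches $p$.

(ii) If $s$ reaches $p$, then for some small pattern $C'$, evaluation by $B$ is a bijection from $H(s,p)$ onto $\{C'\}\times[\mathsf{cap}(C')]$.

Let $s=\gamma(s_1,s_2)$ and $\eta=y(\eta_1,\eta_2)\in H(s,p)$, and let $C_1,C_2$ be the patterns reached at the children. In both cases of the transition, $p\in R(\gamma(C_1,C_2))$. So $A$ has a rule $\gamma(p_1,p_2)\to p$ with $\eta_1\in H(s_1,p_1)$ and $\eta_2\in H(s_2,p_2)$. By induction $s_1$ reaches $p_1$ and $s_2$ reaches $p_2$, which gives (i).

Now suppose that $s$ reaches $p$. By Lemma 1 there is exactly one such rule for which $s_1$ reaches $p_1$ and $s_2$ reaches $p_2$. Hence $H(s,p)$ is contained in $[a_2]\times H(s_1,p_1)\times H(s_2,p_2)$. By induction all members of this product form the same pattern $C$, which satisfies $p\in R(C)$, and they form each $m\in[\mathsf{cap}(C)]$ exactly once. If $C$ is small, all of them lie in $H(s,p)$, and we take $C'=C$. Otherwise $H(s,p)$ consists of those for which $m$ codes a pair $(p,m')$, and we take $C'=p$. For a leaf $s$ the same argument applies, with $C=s$ and with $[a_0]$ in place of the product.

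By (i), no hinting of a tree outside $L(A)$ is accepted. A tree $s\in L(A)$ reaches exactly one final state $p$. Its accepted hintings are the members of $H(s,p)$ that lead to the number $1$, and by (ii) there is exactly one. ∎

The choice $\kappa(p)=n+1$ already gives a polynomial bound. Small patterns then have at most one hole and, by (1), size $O(\log n)$, so $B$ can be built in polynomial time. For the optimal exponent we let $\kappa(p)$ depend on $p$.

### 4.2 Weighting States

**Lemma 2.** *There is a probability distribution on a finite set $Z$ of trees over $\Sigma$ such that the numbers $\pi(p)=\Pr_{z\in Z}[\,p\in R(z)\,]$ are positive, and every pattern $C$ satisfies $\sum_{p\in R(C)}1/\pi(p)\le n$.*

*Proof.* The indicator vectors of the sets $R(t)$ span a polytope in $\mathbb R^Q$. It contains a positive vector, since every state is reached. Let $\pi$ maximize $\prod_p\pi(p)$ on this polytope. Then $\pi$ is positive, and writing it as a convex combination gives the distribution.

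At $\pi$, the derivative of $\sum_p\ln\pi(p)$ towards the indicator vector of $R(t)$ equals $\sum_{p\in R(t)}1/\pi(p)-|Q|$. By maximality this is at most $0$. Finally, filling every hole $p$ of $C$ with a tree that reaches $p$ shows that $R(C)\subseteq R(t)$ for some $t$. ∎

Let $L\ge2$ be the least integer with $L\ge 2\log(8a_2\sigma_2L^2n)$. Then $L=O(\log n)$.

An *extended tree* is a tree $\tau$ over $\Sigma$ and one new constant for each $z\in Z$. Replacing the new constants by the trees that they name gives a tree $\hat\tau$ over $\Sigma$. We assign the following *masses* to a binary symbol, a constant of $\Sigma$, and the constant for $z$, respectively:
$$\frac1{2\sigma_2},\qquad \frac{1-1/L}{2\sigma_0},\qquad\frac{\Pr[z]}{2L}.$$
The mass of an extended tree is the product of the masses of its nodes. Binary symbols and constants each have total mass $1/2$. By induction on the height, all extended trees together have mass at most $1$.

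Let $u(p)$ be the total mass of the extended trees $\tau$ with $p\in R(\hat\tau)$. Then $\pi(p)/(2L)\le u(p)\le1$. We define
$$w(p)=L/u(p),\qquad W(C)=\sum_{p\in R(C)}w(p).$$
We have $w(p)\geq 1$, and Lemma 2 gives
$$W(C)\le 2L^2n.\tag{2}$$
The mass $\nu(C)$ of a pattern is again the product of the masses of its nodes. Here Booleans are ignored, and a hole $p$ has mass $1/w(p)$.

**Lemma 3.** $\displaystyle\sum_{|C|\le L}\nu(C)\,W(C)\le 3Ln$.

*Proof.* Fix a state $p$. Consider all tuples $(C,\tau_1,\dots,\tau_j)$ such that $|C|\le L$, $p\in R(C)$, the holes of $C$ are $p_1,\dots,p_j$ from left to right, and $p_i\in R(\hat\tau_i)$ for all $i$. Erasing the Booleans of $C$ and filling its holes with the $\tau_i$ gives an extended tree $\tau$ with $p\in R(\hat\tau)$. Since $1/w(p_i)=u(p_i)/L$, the number $\nu(C)$ is the sum of $L^{-j}\,\mathrm{mass}(\tau)$ over all tuples that begin with $C$.

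Let $J\subseteq[L]$ be the set of positions of the holes in the preorder of $C$. We claim that $(\tau,J)$ determines the tuple. Traverse $\tau$ in preorder, counting visited nodes, and skip the descendants of a node whenever the count lies in $J$. This recovers the $\tau_i$ and the $\Sigma$-labels of $C$. The Booleans of $C$ and the states at its holes extend to an annotation and a run on $\hat\tau$ with root $p$. By Lemma 1 they are determined as well. Therefore
$$\sum_{|C|\le L,\ p\in R(C)}\nu(C)\ \le\ u(p)\sum_{J\subseteq[L]}L^{-|J|}\ =\ u(p)(1+1/L)^L\ \le\ 3u(p).$$
Multiply by $w(p)$ and sum over $p$. ∎

### 4.3 Counting States

**Theorem 1.** *Fix $\Sigma$ and hints with $a\geq 2$. The query of an unambiguous NSTT $A$ with $n$ states is computed by a hinted NSTT with $O\big(n^{1+E}(\log n)^{2E+1}\big)$ states. This hinted NSTT is total if $A$ is.*

*Proof.* We take $B$ with $\kappa(p)=\lceil(2\sigma_2w(p))^{1/E}\rceil$. By Prop. 1, only its size remains to be bounded.

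Since $E\ge1$, we have $2\le\kappa(p)\le4\sigma_2w(p)$. Put $D=8\sigma_2L^2n$. Let $C$ be a small pattern with $i$ ordinary leaves and holes $p_1,\dots,p_j$. By (2),
$$\mathsf{cap}(C)\le\mathsf{dem}(C)\le4\sigma_2W(C)\le D .$$
By (1) and the choice of $L$, it follows that $|C|<2(i+j)\le2\log(a_2D)\le L$. Using $(1-1/L)^{-L}\le4$, then $g\le a^E$, and then (1), we get
$$\frac1{\nu(C)}\ \le\ 4\,g^i\prod_{l=1}^j 2\sigma_2w(p_l)\ \le\ 4\Big(a^i\prod_{l=1}^j\kappa(p_l)\Big)^E\ \le\ 4(a_2D)^E .$$
By Lemma 3, the number of states of $B$ is thus
$$\sum_{C\text{ small}}\mathsf{cap}(C)\ \le\ 16\sigma_2(a_2D)^E\sum_{C\text{ small}}\nu(C)W(C)\ \le\ 48\sigma_2(a_2D)^E\,Ln .$$
This is $O(n^{1+E}L^{2E+1})$. ∎

## 5 Lower Bounds

### 5.1 Queries on Combs

Fix a constant $e$ and a binary symbol $f$. Let $X_c$ be the set of trees over $\Sigma$ with exactly $c$ leaves. We use the members of a set $X\subseteq X_c$ as *letters*. A word over $X$ is identified with a *comb*: the empty word is $e$, and the word $ux$ is $f(u,x)$. Each letter adds $c$ leaves and $c$ inner nodes, and these nodes have $\alpha=a^c$ hintings.

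A letter is *flagged* if its leftmost leaf is selected. The queries of this section are given by a set of combs, called *pages*, and one flagging of each page. On a page they select the bottom leaf $e$ and the flags. On other trees they select nothing. A hinted automaton computing such a query must accept some hinting of every correctly annotated page.

**Lemma 4.** *Let the pages be recognized by a complete deterministic word automaton with $d$ states, and the correctly flagged pages by an unambiguous word automaton $M$ with $m$ states. Then the query has a total unambiguous NSTT with $m+O(cd\,|X_c|)$ states.*

*Proof.* There are at most $c|X_c|$ trees with at most $c$ leaves. We take the disjoint union of two automata.

The first has the states of $M$, and a state for each of these trees with or without a flag. It recognizes letters deterministically, sends $(e,\mathsf{true})$ to the initial states of $M$, and simulates $M$ along the leftmost branch. Its successful runs correspond bijectively to those of $M$.

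The second is deterministic and reads trees without selected nodes. It remembers the current subtree if this has at most $c$ leaves, and the state of the page automaton if the subtree is a comb. It accepts the trees that are not pages. ∎

### 5.2 Example

We begin with the query of the introduction. Here and in Section 5.3, $X=\{0,1\}$ consists of two members of $X_3$.

**Proposition 2.** *Let $a=1$. For all large $n$, some total unambiguous NSTT with at most $n$ states has a query that requires $2^{\Omega(n)}$ deterministic states.*

*Proof.* The pages are the words of length at least $d$. The $d$-th last letter is flagged if it is $1$. Guessing its position and applying Lemma 4 gives $O(d)$ states.

For $u\in X^d$ the page $u0^d$ has no flag, so the unflagged word $u$ reaches a state. If $u_j=0$ and $u'_j=1$, then the unflagged page $u0^{j-1}$ must be accepted and the unflagged page $u'0^{j-1}$ must be rejected. These $2^d$ states are therefore distinct. ∎

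### 5.3 Many Hints

**Proposition 3.** *Fix any $a_0,a_2$. For all large $n$, some total unambiguous NSTT with at most $n$ states has a query for which every hinted automaton needs $\Omega(n^2/\log n)$ states.*

*Proof.* The pages are the words $uv$ with $u,v\in X^h$. Given $\psi:X^h\times X^h\to\{0,1\}$, flag the last letter of $u$ if $\psi(u,v)=1$. A word automaton stores $u$ while reading it, guesses $v$ when it checks the flag, and then stores only the unread part of $v$. By Lemma 4 we need $O(2^h)$ states, so we can choose $2^h=\Theta(n)$.

On flagged combs, a hinted automaton with at most $N$ states is described by its $a_0$ states for the bottom leaf, its final states, and a table. The table gives the next state for each state, letter, flag and hinting, and has at most $4a^3N$ entries. There are $(N+1)^{O(N)}$ such descriptions. The $2^{4^h}$ functions $\psi$ need different ones. If $N$ states suffice for all of them, then $N\log N=\Omega(n^2)$. ∎

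### 5.4 Few Hints

When $a<g$, a page can supply data faster than hints can announce how the data will be used. We build a query that exploits this in every part of the page.

Let $X=X_c$ and $K=|X|\ge2$, and let $1\le h<\ell$. The pages are the words
$$z_0\,y_1\,z_1\,y_2\,z_2\cdots y_r\,z_r\qquad(r\ge0,\ z_b\in X^h,\ y_b\in X^{\ell-h}),$$
that is, the words whose length is $h$ modulo $\ell$. We call $z_b$ a *head* and $z_{b-1}y_b$ the $b$-th *block*. Given functions $\varphi_1,\dots,\varphi_\ell:X\times X^h\to\{0,1\}$, define
$$\varphi(x,z)=\varphi_1(x_1,z)\oplus\cdots\oplus\varphi_\ell(x_\ell,z)\qquad(x\in X^\ell,\ z\in X^h).$$
The query $q_\varphi$ flags the last letter of the $b$-th block if $\varphi(z_{b-1}y_b,z_b)=1$. It flags no other letters. In particular, no letter of a head is flagged.

**Lemma 5.** *The query $q_\varphi$ has a total unambiguous NSTT with $O(c\ell K^h)$ states.*

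*Proof.* A word automaton holds one head, a position in the block, and one bit. It starts by guessing $z_0$. It compares the guessed head with the input, and at the last letter of that head it either stops or guesses the next head $z$. This transition knows both heads, so it can compute the sum of the first $h$ terms of $\varphi$ and forget the old head.

The automaton adds the remaining terms as it reads the block, checks the flag, and goes on to compare $z$ with the input. Every guess is verified, so it is unambiguous. It has $O(\ell K^h)$ states, and Lemma 4 applies with $d=\ell$. ∎

Let $T=\lfloor4\ell\log K\rfloor+2$. The next lemma adapts the standard proof that random matrices have no large monochromatic rectangles.

**Lemma 6.** *The functions $\varphi_j$ can be chosen with the following property. For all $0\le k<h$ and all $V\subseteq X^{h-k}$ with $|V|\ge T$, fewer than $T^\ell$ pairs $(x,u)\in X^\ell\times X^k$ make the map $v\mapsto\varphi(x,uv)$ constant on $V$.*

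*Proof.* Choose all values of all $\varphi_j$ independently and uniformly. Fix $k$, an index $j$, a list of $T$ pairs $(x,u)$ with distinct values of $(x_j,u)$, and $T$ distinct words $v\in X^{h-k}$.

The $T^2$ bits $\varphi_j(x_j,uv)$ are independent of each other and of the other functions. So the bits $\varphi(x,uv)$ are independent and uniform, and all $T$ maps are constant on the chosen words with probability $2^{-T(T-1)}$. The number of choices is at most
$$\ell^2K^{2\ell T}K^{\ell T}\le K^{4\ell T}<2^{T(T-1)}.$$
Some choice of the $\varphi_j$ thus avoids all these events.

For this choice and any $V$ as in the statement, the pairs that are constant on $V$ have fewer than $T$ values of $(x_j,u)$, for each $j$. There are therefore fewer than $T^\ell$ of them. ∎

**Proposition 4.** *Let $\varphi$ be as in Lemma 6, and suppose that $K^h>4T\alpha^\ell$. If a hinted automaton with $N$ states computes $q_\varphi$, then*
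$$N\ \ge\ \frac{K^{\ell+h}}{16\,hK\alpha\,T^{\ell+1}}.$$

*Proof.* Fix a state $s$ and a number $0\le k\le h$. Consider all occurrences of $s$ in accepted hinted pages directly after the first $k$ letters of a head $z_b$ with $b\ge1$. At such an occurrence, let $x$ be the $b$-th block, and write $z_b=uv$ with $u\in X^k$. Let $U_k(s)$ be the set of all pairs $(x,u)$ that arise, and $V_k(s)$ the set of all words $v$.

Call $(s,k)$ *wide* if $|V_k(s)|\ge T$. Note that $(s,h)$ is never wide.

*Wide states have few pasts.* Take an occurrence with $(x,u)\in U_k(s)$ and another with $v\in V_k(s)$. Join the part below the first to the part above the second. The result is an accepted hinted page in which the block $x$ is followed by the head $uv$. The flag of $x$ comes from the first occurrence and equals $\varphi(x,uv)$. So $\varphi(x,uv)$ is the same for all $v\in V_k(s)$. By Lemma 6, $|U_k(s)|<T^\ell$ whenever $(s,k)$ is wide.

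*Few pairs pass through wide states.* Call $(x,z)\in X^\ell\times X^h$ *covered* if some accepted hinted page has a block $x$ followed by the head $z$, such that the state $s_0$ after this block makes $(s_0,0)$ wide. In such a page, let $s_k$ be the state after $k$ letters of $z$. Take the largest $k$ for which $(s_k,k)$ is wide, so that $k<h$. The pair $(x,z)$ is determined by the following data:

- the pair $(s_k,k)$, with at most $Nh$ choices;
- a member of $U_k(s_k)$, with fewer than $T^\ell$ choices;
- the next letter and its hinting, with $K\alpha$ choices; these determine $s_{k+1}$, since the letter is not flagged;
- a member of $V_{k+1}(s_{k+1})$, with fewer than $T$ choices.

So at most $NhK\alpha T^{\ell+1}$ pairs are covered. If the proposition fails, this is less than $K^{\ell+h}/16$. Assume so from now on.

*Many pages avoid covered pairs.* A head $z$ has $K^\ell$ continuations $(y,z')\in X^{\ell-h}\times X^h$. Call $z$ *good* if at most a quarter of them make $(zy,z')$ covered. By our assumption, at most a quarter of all heads fail to be good. Every good head thus has at least $K^\ell/2$ continuations for which $(zy,z')$ is not covered and $z'$ is good. Fix a good head $z_0$. At least $(K^\ell/2)^r$ pages with $r$ blocks begin with $z_0$ and contain no covered pair.

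*Too few of them are accepted.* Each of these pages has an accepted hinting. We count the accepted hinted pages from the bottom. The bottom leaf and $z_0$ have $a_0\alpha^h$ hintings. For each $b\ge1$, the word $y_b$ with its flag and hinting can be chosen in at most $2(K\alpha)^{\ell-h}$ ways. The choices so far determine the state $s$ after the block. Since no pair is covered, $(s,0)$ is not wide. Hence $z_b$ and its hinting can be chosen in fewer than $T\alpha^h$ ways. It follows that
$$(K^\ell/2)^r\ \le\ a_0\alpha^h\,\big(2TK^{\ell-h}\alpha^\ell\big)^r\qquad\text{for all } r .$$
Letting $r$ grow gives $K^h\le4T\alpha^\ell$, contrary to the hypothesis. ∎

**Theorem 2.** *Fix $\Sigma$ and hints with $a\ge2$. For all large $n$ there is a total unambiguous NSTT with at most $n$ states, selecting only leaves, such that every hinted automaton computing its query has at least $n^{1+E-o(1)}$ states. The exponent of Theorem 1 is thus optimal.*

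*Proof.* If $a\ge g$, then $E=1$ and Prop. 3 applies. So let $a<g$. Put $\lambda=\log n$ and
$$c=\lceil\sqrt\lambda\,\rceil,\qquad h=\Big\lfloor\frac{\lambda}{\log K}\Big\rfloor-1,\qquad \ell=\Big\lfloor\frac{h\log K}{\log\alpha}\Big\rfloor-1 .$$
Since $K=\frac1c\binom{2c-2}{c-1}\sigma_0^c\sigma_2^{c-1}$, we have $\log K=c\log g-O(\log\lambda)$, while $\log\alpha=c\log a$. Therefore $h$ and $\ell$ are $\Theta(\sqrt\lambda)$, the ratio $\ell/h$ tends to $E>1$, and $T=O(\lambda)$.

For large $n$ we get $1\le h<\ell$ and $K^h\ge\alpha^{\ell+1}>4T\alpha^\ell$. Since $K^h\le n/K$, the NSTT of Lemma 5 has $O(\lambda n/K)$ states, which is at most $n$ for large $n$. Moreover,
$$h\log K=\lambda-O(\sqrt\lambda),\qquad \ell\log K=E\lambda-O(\sqrt\lambda\log\lambda).$$
The denominator in Prop. 4 has logarithm $O(\sqrt\lambda\log\lambda)$. Hence $\log N\ge(1+E)\lambda-O(\sqrt\lambda\log\lambda)$. ∎

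## 6 Application to Query Induction

### 6.1 Learning from Hinted Examples

The algorithm tRPNI starts with one state for each subtree of the sample, and merges states as long as the automaton stays functional. It applies to hinted examples if a Boolean and a hint are read together as one output label. We measure characteristic samples by their number of examples, since a small tree automaton may accept only exponentially large trees.

**Corollary 1.** *Fix $\Sigma$ and hints with $a\ge2$.*

1. *For every total unambiguous NSTT with $n$ states, one can assign a hinting to each tree so that tRPNI identifies the query from $n^{O(1)}$ hinted examples, in time polynomial in the sample size.*
2. *For the queries of Theorem 2 and any hints, every sample on which tRPNI returns an automaton computing the query has at least $n^{1+E-o(1)}$ nodes.*

*Proof.* Theorem 1 gives a total hinted NSTT of polynomial size. The argument of [3, Sect. 5] for total targets does not depend on the number of output labels. One takes the characteristic sample of RPNI [9], which has polynomially many examples, and replaces each negative example by the correct example with the same input tree. A merge that accepts a negative example then violates functionality, and a merge that stays within the target language does not.

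For the second claim, the output of tRPNI has at most as many states as the sample has nodes. ∎

Without hints, the same argument and Prop. 2 show that samples with $2^{\Omega(n)}$ nodes can be necessary.

### 6.2 Run-Based Queries

A tree automaton $A$ over $\Sigma$ and a set $P$ of its states define the query that selects all nodes labeled by $P$ in some successful run. Here $A$ may be ambiguous. For these queries, hints save exactly one exponential.

**Corollary 2.** *Fix $\Sigma$, $a_0$ and $a_2$. For run-based queries with $n$ states, the worst-case number of states of a smallest hinted NSTT is $2^{2^{\Theta(n)}}$ if $a=1$, and $2^{\Theta(n)}$ if $a\ge2$.*

*Proof.* For the upper bounds we use the two-pass evaluation of [7]. Label each node by the set $I$ of states that its subtree reaches, and by the set $O$ of states from which its context is accepted. The sets $I$ are determined bottom-up by local rules. The sets $O$ are then determined top-down by local rules. A node is selected if $I\cap O\cap P\ne\emptyset$. This gives a total unambiguous NSTT with $4^n$ states. Apply the subset construction if $a=1$, and Theorem 1 otherwise.

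For the lower bounds, take four letters $0,1,\#,\diamond$ from $X_4$. Consider the combs
$$\#z_1\,\#z_2\cdots\#z_r\diamond z\qquad(z_j,z\in\{0,1\}^d).$$
Select the bottom leaf, and flag the $\#$ before $z_j$ if $z_j\ne z$. An automaton with $O(d)$ states does this on such combs. It guesses a letter $\#$ and a bit of the word after it, and finds the corresponding bit of $z$ by counting modulo $d+1$. A separate run selects the bottom leaf.

For each $z$, choose an accepted hinting of the unflagged comb $\#z\diamond z$. The states after $\#z$ are distinct, since otherwise an unflagged comb $\#z\diamond z'$ with $z\ne z'$ would be accepted. This gives $2^d$ states for every $a$.

Now let $a=1$. For each nonempty proper subset $S$ of $\{0,1\}^d$, list its members and flag every $\#$. The continuation $\diamond z$ is accepted exactly if $z\notin S$. This gives $2^{2^d}-2$ distinct states. ∎

### 6.3 Extra Slots in HTML Trees

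**Unranked trees.** The Currying encoding used in [3] has one constant for each of the $\sigma$ tags, and a single binary symbol. Nodes of the document become leaves, so $k$ extra slots correspond to $a_0=2^k$ and $a_2=1$. Theorems 1 and 2, Prop. 2 and the subset construction give the table of the introduction. With 64 tags, the optimal exponent is 9 for one extra slot, 5 for two, 3 for four, and 2 for any fixed number from eight on.

**Iterated extraction.** Suppose that a query is answered by $k+1$ total deterministic NSTTs in sequence, where $k\geq 1$. Each has at most $N$ states, selects document nodes, and sees the selections of its predecessors. Their product is a hinted automaton with $k$ extra slots and at most $N^{k+1}$ states. For the queries of Theorem 2 we obtain $N\ge n^{(1+E)/(k+1)-o(1)}$. Hence no fixed number of such rounds achieves a polynomial bound whose degree is independent of the number of tags.

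## 7 Conclusion

For fixed signatures and hint alphabets, we have determined the exponent of the cost of making unambiguous NSTTs deterministic by extra annotations. It is one plus the ratio between the information in a document and the information in its hints, and it never falls below two. In the worst case, tRPNI must build automata of this size however the extra slots are designed.

Two questions remain. The weights of Lemma 2 come from an optimization over all reachable state sets, and we have not shown that an automaton with the optimal exponent can be built in polynomial time. It is also open how close one can come to this exponent with hints that are natural for a user, such as enclosing rows and tables.
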